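# Cycle Rank and the Worst-Case Error of Steady-State-Probability Estimation for Ergodic Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study the sample-frequency estimator for the steady-state probabilities of a finite ergodic Markov chain, observed for $N$ steps in steady state. Xue and Roy bounded its total squared error by a quantity of order $m/(N\delta)$, where $m$ is the number of states and $\delta$ is the distance from 1 to the nearest other eigenvalue. We ask how far this bound can be improved when the undirected transition graph has $b$ independent cycles. We show that 1) the factor $m$ can be replaced by $C(b+1)^8\,2^b$, whatever the number of states and the transition probabilities; and 2) for each $b\ge4$ there is a graph with at most $2^b$ states on which every estimator has worst-case error at least of order $\min\{1,2^b/(N\delta)\}$. The worst-case factor is therefore $2^{b+O(\log b)}$. The same bounds hold for estimating the average of a bounded reward.**

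## I. INTRODUCTION

The steady-state probabilities of a Markov chain are commonly estimated by state-occupancy frequencies. Xue and Roy [1] proposed to bound the error of this estimator using the spectrum and the graph of the chain. For an ergodic chain with $m$ states, started in steady state, their general bound on the error covariance is

$$tr(COV)<\frac{2(m-1)}{N\delta}+\frac{4(m-1)}{N^2\delta^2},\qquad \delta=|1-\lambda_2|, \tag{1}$$

where $\lambda_2$ is the non-unity eigenvalue nearest to 1. The factor $m-1$ comes from a sum over the eigenvalues that is closely related to the Kemeny constant [2]. The graph enters (1) only through $m$ and $\delta$.

Some graphs allow a much better bound. A chain on a tree is reversible, and so satisfies the classical bound $tr(COV)\le 2/(N\delta)$ (see e.g. [3]). This article determines how that bound deteriorates as edges are added to the tree. The number $b$ of added edges is the *cycle rank* of the graph. Let $\kappa(m,b)$ be the supremum of $N\delta\, tr(COV)$ over all $N$ and all stationary ergodic chains with at most $m$ states and cycle rank at most $b$. We prove that

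$$c\,\min\{m,\,2^b\}\ \le\ \kappa(m,b)\ \le\ C\,\min\{m,\,(b+1)^8\,2^b\} \tag{2}$$

with absolute constants $c,C>0$. Thus a bounded number of cycles costs only a bounded factor, however long the cycles are and however strongly they are directed. On the other hand, about $\log_2m$ independent cycles make (1) tight up to a constant, and substantially fewer cannot. We do not determine whether a polynomial factor in $b$ is needed in (2).

Several works convert eigenvalue information into bounds for non-reversible chains, at a cost linear in the dimension. Davies and Simon [4] found the sharp factor $\cot(\pi/4m)$ for the resolvent of an $m\times m$ contraction; there $m$ may be replaced by the degree of the minimal polynomial. Jerison [5] treated mixing times, and Mehta and Schulman [6] treated edge expansion. Another line of work obtains dimension-free bounds by replacing $\delta$ with a singular value of the generator [7]–[9], which can be much smaller than $\delta$. Cycles of the graph have also been used to locate the eigenvalues themselves [10], [11]. We know of no earlier error bound that depends only on $\delta$ and the cycle rank, even for $b=1$.

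Our proofs use several known ideas. We reduce the chain to a few states by stochastic complementation [12], which was applied to the Kemeny constant in [13]. We compare determinants through logarithmic derivatives, as in Nevanlinna theory [14]. Our example is a sparse variant of the winning-streak chain [15].

Section II sets up the problem. Section III-A develops the spectral analysis, and Section III-B proves the main theorems. Section IV treats chains with rewards.

## II. PROBLEM FORMULATION

We first describe the chain and its graph (Section II-A), and then relate the estimation error to hitting times (Section II-B). Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. We write $x_+$ and $x_-$ for the positive and negative parts of $x$.

### A. The Chain and Its Cycle Rank

Let $D=\{d_{ij}\}$ be the transition matrix of an irreducible, aperiodic chain on $m\ge2$ states, with steady-state vector $\pi$. Let $G$ be the simple undirected graph in which distinct states $i,j$ are adjacent when $d_{ij}+d_{ji}>0$. Self-transitions are allowed but do not count as edges. The **cycle rank** is

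$$b=|E(G)|-m+1 .$$

We set $n=3b+3$ for the rest of the article.

### B. Estimator, Performance Measure, and Hitting Times

The chain starts in steady state, and $\mathbf s[k]$ is the indicator vector of its state at time $k$. The estimator and its error covariance are

$$\mathbf p=\frac1N\sum_{k=1}^N\mathbf s[k],\qquad COV=E[(\mathbf p-\pi)(\mathbf p-\pi)^T].$$

Put $L=(I-D)/\delta$. Apart from a simple eigenvalue 0, all eigenvalues of $L$ have modulus at least 1. Define $Z$ and $z$ by

$$(sI+L)^{-1}=\frac{\vec 1\pi^T}{s}+Z+O(s),\qquad z(u,v)=\frac{Z_{uv}}{\pi_v}.$$

Let $\tau_v$ be the hitting time of $v$ for the continuous-time chain with generator $-L$. Mean hitting times of the discrete-time chain are $1/\delta$ times those of this chain. We use the standard identities [16, Ch. 2]

$$z(v,v)=E_\pi\tau_v,\qquad z(u,v)=z(v,v)-E_u\tau_v=z(u,u)-E^*_v\tau_u, \tag{3}$$

$$E_u[\text{time at }v\text{ before }\tau_w]=\pi_v\big(z(u,v)-z(w,v)+E_u\tau_w\big), \tag{4}$$

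where $E^*$ refers to the time-reversed chain.

The following lemma is a form of Lorden's renewal inequality. We include the argument of Carlsson and Nerman [17].

**Lemma 1:** *For every $N$ and $i$, $COV_{ii}\le 4\pi_iZ_{ii}/(N\delta)$.*

*Proof:* Let $\mathcal V(k)$ be the expected number of visits to $i$ at times $0,\dots,k-1$ when starting from $i$, with $\mathcal V(k)=0$ for $k\le0$. This function is subadditive. Let $\sigma,\sigma'$ be independent copies of the discrete hitting time of $i$ from $\pi$. Stationarity gives $E\mathcal V(k-\sigma)=\pi_ik_+$. Hence, for $k\ge0$,

$$\mathcal V(k)\le E\mathcal V(k+\sigma-\sigma')+E\mathcal V(\sigma'-\sigma)\le \pi_ik+2\pi_iE\sigma=\pi_ik+2Z_{ii}/\delta .$$

Substitute this into $N^2COV_{ii}=2\pi_i\sum_{k=1}^N(\mathcal V(k)-\pi_ik)-N\pi_i(1-\pi_i)$. ∎

## III. GRAPHICAL RESULTS ON STEADY-STATE ESTIMATION

We view $G$ as $O(b)$ branch points joined by routes, each with a mean traversal time. The central fact (Lemma 4) is that a route whose traversal time is much larger than $2^b$ is almost never traversed. The base 2 arises because the total length of the relevant routes can only about double with each new cycle.

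### A. Spectral Analysis

The quantities $\delta$, $\pi$ and $Z$ are continuous in $D$. In proving upper bounds, we may therefore assume that $d_{ij}>0$ for both directions of every edge of $G$.

Call a nonempty set $B$ of states a **core** if $|B|\le2b+3$ and each component of $G-B$ is a tree joined to $B$ by at most two edges. A core with $|B|\le 2b+1$ always exists. To find one, delete leaves repeatedly and take the remaining vertices of degree at least 3. There are at most $2b$ of these; if there are none, take any one remaining vertex.

Such a core can be enlarged to contain any prescribed state $j$. Add $j$, and if its component has two attaching edges, also add the vertex nearest to $j$ on the path between them.

Given a core, let $H$ be the multigraph on $B$ with one edge for each edge of $G$ inside $B$, and one edge (possibly a loop) for each component with two attaching edges. Then $H$ has cycle rank $b$, at most $n$ vertices, and at most $n$ edges.

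Let $U$ be the complement of $B$. Since $U$ induces a forest, the principal submatrix $L_U$ is diagonally similar to a symmetric positive definite matrix. Denote its eigenvalues by $a_1\le a_2\le\cdots$.

An excursion into $U$ has a **type** $\alpha$, consisting of its entry edge $v\to i$ and its exit edge $j\to u$. We write $v=v_\alpha$ and $u=u_\alpha$. The type is a **return** if these are the same edge of $G$, and a **crossing** otherwise. There are at most $2n$ crossings. Define $\omega_\alpha>0$ and $t_\alpha$ by

$$\omega_\alpha t_\alpha(s)=L_{vi}\,[(sI+L_U)^{-1}]_{ij}\,L_{ju},\qquad t_\alpha(0)=1 .$$

Then $t_\alpha$ is the Laplace transform of the excursion's duration. Its mean duration is $T_\alpha=-t_\alpha'(0)$, and it occurs in steady state at rate $\varphi_\alpha=\pi_{v_\alpha}\omega_\alpha$. The Schur complement of $sI+L$ on $B$ is

$$Y(s)=sI+L_B-\sum_\alpha\omega_\alpha t_\alpha(s)\,e_{v_\alpha}e_{u_\alpha}^T . \tag{5}$$

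Suppose that $\alpha$ takes place in the tree $\mathcal T$, and let $\mathcal P$ be the path from $i$ to $j$. By Cramer's rule, $t_\alpha(s)$ is proportional to $\det(sI+L_{\mathcal T\setminus\mathcal P})/\det(sI+L_{\mathcal T})$. The two crossings of a component therefore have the same $t_\alpha$. We call their common mean duration the **length** of the corresponding edge of $H$. The other edges of $H$ have length 0.

Cauchy interlacing and the formula $\log(1+s/\lambda)=\int_\lambda^\infty\frac{s}{r+s}\frac{dr}r$ give

$$t_\alpha=e^{-\psi_\alpha},\qquad \psi_\alpha(s)=\int_{[a_1,\infty)}\frac{s}{r+s}\,\mu_\alpha(dr),\qquad T_\alpha=\int\frac{\mu_\alpha(dr)}r, \tag{6}$$

for a nonnegative measure $\mu_\alpha$. For a return, the spectral theorem also gives a probability measure $\sigma_\alpha$ with

$$1-t_\alpha(s)=\int_{[a_1,\infty)}\frac{s}{r+s}\,\sigma_\alpha(dr). \tag{7}$$

Let $A(s)=Y(s)-Y(0)=sI+\sum_\alpha\omega_\alpha(1-t_\alpha(s))e_{v_\alpha}e_{u_\alpha}^T$. For $x>0$, the matrices $A(x)$ and $Y(x)^{-1}$ are nonnegative. Since $Y(0)\vec1=0$, the product $Y(x)^{-1}A(x)$ is stochastic. It follows that $\|Y(x)^{-1}Y(0)\|_\infty\le2$. More generally,

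$$\|Y(x)^{-1}(Y(0)+P)\|_\infty\le 2+\gamma \tag{8}$$

whenever each absolute row sum of $P$ is at most $\gamma$ times the corresponding row sum of $A(x)$.

We study the function

$$q(s)=\frac{(\det Y)'(s)}{\det Y(s)}=tr\,(sI+L)^{-1}-\sum_j\frac1{s+a_j}. \tag{9}$$

Its only poles in the open unit disc are 0 and those $-a_j$ that lie there. By concavity, $0\le xA'(x)\le A(x)$, and so

$$q(x)=tr\big(Y(x)^{-1}A'(x)\big)\le n/x\qquad(x>0). \tag{10}$$

The next lemma removes the dependence on the number of states.

**Lemma 2:** *For every core,*

$$q(s)=\frac1s-\sum_{a_j\le1/2}\frac1{s+a_j}+\tilde q(s),$$

*where the sum has at most $e^{Cn^2}$ terms, and $\tilde q$ is analytic with $|\tilde q|\le e^{Cn^2}$ on $|s|\le1/4$.*

*Proof: Step 1 (truncation).* Let $\Omega$ be the open unit disc with $(-1,0]$ removed, and let $d=d(s)$ be the distance from $s$ to $\partial\Omega$. The function $f=\det Y/\det Y(1/2)$ is analytic and zero-free on $\Omega$. Put $\theta_\alpha=\psi_\alpha(1/2)$. For $\theta\ge1$, obtain $f_\theta$ from $f$ by replacing $t_\alpha$ by 0 in the numerator, for every crossing with $\theta_\alpha>\theta$.

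For $s\in\Omega$ and $r>0$, we have $|s/(r+s)|\le5/(d(2r+1))$. Hence (6) and (7) give:

- For a return, $|1-t_\alpha(s)|\le(5/d)(1-t_\alpha(1/2))$.
- For a retained crossing, $|\psi_\alpha(s)|\le5\theta_\alpha/d$, so $|1-t_\alpha(s)|\le(5/d)e^{6\theta/d}(1-t_\alpha(1/2))$.
- For a removed crossing, $1\le2(1-t_\alpha(1/2))$. Also $|t_\alpha(s)|\le t_\alpha(1/4)\le e^{-\theta_\alpha/2}$ when $\mathrm{Re}\,s\ge1/4$.

A determinant is linear in each row and is bounded by the product of the absolute row sums. Therefore (8) yields

$$|f_\theta|\le e^{Cn\theta/d}\ \text{ on }\Omega,\qquad |f-f_\theta|\le e^{Cn\theta-\theta'/2}\ \text{ on }|s-\tfrac12|\le\tfrac14, \tag{11}$$

where $\theta'$ is the least removed $\theta_\alpha$, or $\infty$ if nothing is removed.

*Step 2 (a self-improving bound).* Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=1/2$. Then

$$|\chi'(\zeta)|\ge c(1-|\zeta|),\qquad d(\chi(\zeta))\ge c(1-|\zeta|)^2,\qquad 1-|\zeta|\ge c\,d(\chi(\zeta))^C. \tag{12}$$

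The first two inequalities are Koebe's estimates [18]. For the third, each $s\in\Omega$ can be joined to $1/2$ by a path with $\int|ds|/d\le C\log(2/d(s))$, and twice this integral bounds the hyperbolic distance. Fix an absolute $r_0\le1/4$ such that $\chi$ maps $|\zeta|\le2r_0$ into $|s-\frac12|\le\frac14$.

Put $F=f\circ\chi$ and $F_\theta=f_\theta\circ\chi$. With $M_0$ a large absolute constant, let

$$M=\max\Big\{M_0,\ \sup_{|\zeta|<1}(1-|\zeta|)^{30n}\,|F'(\zeta)/F(\zeta)|\Big\}.$$

This is finite, because $|q|\le2m/d$ by (9). Fix $\zeta_0$, and set

$$\epsilon=(1-|\zeta_0|)/8,\qquad \ell=(30n+\log M)/\epsilon .$$

On crossings, $\theta_\alpha$ takes at most $n$ values. So for some $\theta=\ell^{10j}$ with $0\le j\le n$, none of these values lies in $(\theta,\ell^{10}\theta]$. By (11) and (12),

$$|F_\theta|\le e^{\ell^3\theta}\ \text{ and }\ |F'/F|\le e^\ell\ \text{ on }|\zeta|\le1-\epsilon,\qquad |F-F_\theta|\le e^{\ell^3\theta-\ell^{10}\theta/2}\ \text{ on }|\zeta|\le2r_0 .$$

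Consider the analytic function

$$W=F_\theta'-F_\theta\,\frac{F'}F=(F_\theta-F)'-(F_\theta-F)\frac{F'}F .$$

By Cauchy's estimate, the first form gives $\log|W|\le2\ell^3\theta$ on $|\zeta|\le1-2\epsilon$. The second gives $\log|W|\le2\ell^3\theta-\ell^{10}\theta/2$ on $|\zeta|\le r_0$. By the three-circles theorem,

$$\log|W|\le2\ell^3\theta-c\epsilon\ell^{10}\theta\le-\ell^8\theta\quad\text{on }|\zeta|\le1-3\epsilon .$$

Since $|F_\theta(0)|\ge1/2$, Jensen's formula shows that $F_\theta$ has at most $C\ell^4\theta$ zeros in $|\zeta|\le1-2\epsilon$. Some circle about 0 with radius in $[1-4\epsilon,1-3\epsilon]$ is therefore at distance at least $c/(\ell^5\theta)$ from all of them. On this circle, the Poisson–Jensen formula for the disc of radius $1-2\epsilon$ and its derivative give

$$\log|F_\theta|\ge-C\ell^4\theta\log(C\ell^5\theta)\ge-\ell^7\theta,\qquad |F_\theta'/F_\theta|\le C\ell^9\theta^2 .$$

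Here we used $\theta\le\ell^{10n}$ and $n\le\ell$. Thus $|F'/F|=|(F_\theta'-W)/F_\theta|\le\ell^{30n}$ on the circle, and hence at $\zeta_0$.

As $\zeta_0$ was arbitrary, $M\le\max\{M_0,\,(8(30n+\log M))^{30n}\}$. This forces $M\le e^{Cn^2}$.

*Step 3 (crossing the slit).* By (12), there is an integer $k\le Cn$ with $|q(s)|\le e^{Cn^2}|\mathrm{Im}\,s|^{-k}$ for $|s|\le3/4$. On $|s|=r$ we have $|r^2-s^2|=2r|\mathrm{Im}\,s|$. Choose $r\in[2/3,3/4]$ different from every $a_j$, and integrate $(r^2-s^2)^kq(s)$ around this circle. The residue theorem gives

$$\sum_{a_j<r}(r^2-a_j^2)^k\le e^{Cn^2},$$

which bounds the number of $a_j\le1/2$. The function $(\frac14-s^2)^k\tilde q(s)$ is then analytic on $|s|\le1/2$ and at most $e^{Cn^2}$ on the boundary. The maximum principle completes the proof. ∎

Next we combine Lemma 2 with the nonnegativity of transition probabilities.

**Lemma 3:** *For every core, $q(s)-1/s\le Cn^3$ on $0<s\le1/12$. Moreover, some core has $a_1\ge a:=c_0/n^2$, where $c_0\in(0,1)$ is an absolute constant.*

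*Proof:* Let $x=1/12$, and expand $x\,q(x(1-\zeta))=\sum_{k\ge0}q_k\zeta^k$. By (9),

$$q_k=tr\,[x(xI+L)^{-1}]^{k+1}-tr\,[x(xI+L_U)^{-1}]^{k+1}\ge0,$$

since both resolvents are nonnegative and the second is entrywise at most the $U$ block of the first. By Lemma 2 and Cauchy's estimate on $|\zeta|=2$,

$$q_k=1-\sum_{a_j\le1/2}(1+12a_j)^{-k-1}+O(e^{Cn^2}2^{-k}).$$

Choose $k_0\le Cn^2$ so that the absolute errors for $k\ge k_0$ sum to at most $1/2$. For $s=x(1-\zeta)$ with $0\le\zeta<1$, we obtain from (10)

$$x\Big(q(s)-\frac1s\Big)=\sum_k(q_k-1)\zeta^k\le\frac12+\sum_{k<k_0}q_k\le\frac12+e\,x\,q(x/k_0)\le\frac12+e\,nk_0 .$$

This proves the first claim.

Since $q_{k_0}\ge0$, we also have $\sum_{a_j\le1/2}(1+12a_j)^{-k_0-1}\le3/2$. For small $c_0$, at most one $a_j$ is therefore below $2a$.

Start from a core with $|B|\le2b+1$. Call a subtree $\mathcal T$ of $U$ a trap if the least eigenvalue of $L_{\mathcal T}$ is below $a$. Two disjoint traps would give two orthonormal vectors on whose span the symmetrized $L_U$ has trace less than $2a$. This would force $a_2<2a$. So any two traps intersect, and by the Helly property of subtrees, all traps share a vertex. Enlarging the core to contain this vertex leaves no trap. ∎

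From now on we fix a core with $a_1\ge a$. By (7), every return has $T_\alpha\le1/a$.

**Lemma 4:** *Let $T_*=C_1n^72^b$, where $C_1$ is a sufficiently large absolute constant. Every crossing with $T_\alpha>T_*$ has $\varphi_\alpha\le T_\alpha^{-4}$.*

*Proof:* Put $\varepsilon=1/n$ and $R=a/(100n^2)$.

*Step 1 (a gap among cycle lengths).* Start with $S=T_\alpha/2^{b+2}$ and an empty edge set $\mathcal E$. While $H$ has a cycle of length at most $(1+4\varepsilon)S$ that is not contained in $\mathcal E$, add its edges to $\mathcal E$ and multiply $S$ by $2+4\varepsilon$. The total length of $\mathcal E$ remains at most $S$.

Each step raises the cycle rank of $\mathcal E$, so there are at most $b$ steps. Since $(2+4\varepsilon)^b\le2^{b+1}$, we end with $T_\alpha/2^{b+2}\le S\le T_\alpha/2$. In particular, $S\ge C_1n^7/4\ge n^2/R$.

Finally, add to $\mathcal E$ all edges of length at most $S/n^2$. Now $\mathcal E$ has total length at most $(1+\varepsilon)S$, so it omits the edge of $\alpha$. Every cycle not contained in $\mathcal E$ is longer than $(1+4\varepsilon)S$.

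*Step 2 (expanding the determinant).* Call a type $\beta$ *slow* if $T_\beta\ge1/R$. Only crossings can be slow, and both crossings of any edge outside $\mathcal E$ are slow. By (6), a slow type has $1\le3(1-t_\beta(R))$. Any other type has $|1-t_\beta(s)|\le C(1-t_\beta(R))$ on $|s|\le R$.

We first show that a slow edge is essentially one-way. Let $\beta,\beta'$ be its two crossings, and let $\gamma,\gamma'$ be the returns at its two ends. After symmetrization, $(L_U-\frac a2I)^{-1}-L_U^{-1}$ is positive semidefinite. The Cauchy–Schwarz inequality gives

$$\omega_\beta\omega_{\beta'}\big(t_\beta(-\tfrac a2)-1\big)^2\le\omega_\gamma\big(t_\gamma(-\tfrac a2)-1\big)\cdot\omega_{\gamma'}\big(t_{\gamma'}(-\tfrac a2)-1\big).$$

Here $t_\beta(-a/2)\ge e^{aT_\beta/2}$ by Jensen's inequality. By (7), each of the two returns satisfies $t_\gamma(-a/2)-1\le(2a/R)(1-t_\gamma(R))$. Also $aT_\beta\ge a/R\ge100$. Hence one of the two crossings, say $\beta$, has

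$$\omega_\beta\le e^{-aT_\beta/4}\,[A(R)\vec1]_{v_\beta}.$$

Designate one such crossing on each slow edge as *weak*.

In this proof, let $f=\det Y/\det Y(R)$. Replace each slow $t_\beta(s)$ in (5) by an independent variable $y_\beta$. The determinant is affine in each variable, so

$$f(s)=\sum_Jc_J(s)\prod_{\beta\in J}t_\beta(s),$$

where $J$ ranges over the at most $4^n$ sets of slow crossings. Let $|y_\beta|\le e^{aT_\beta/4}$ for weak $\beta$, and $|y_\beta|\le1$ otherwise. On this polydisc, (8) bounds the normalized determinant by $(Cn)^n$. Cauchy's estimate gives

$$|c_J(s)|\le(Cn)^n\prod_{\beta\in J\text{ weak}}e^{-aT_\beta/4}\qquad(|s|\le R). \tag{13}$$

Write $f=f_1+f_2$, where $f_1$ collects the sets $J$ that use only edges of $\mathcal E$.

By (6), $|\psi_\beta(s)-T_\beta s|\le2T_\beta R^2/a$ on $|s|\le R$. For weak $\beta$, the factor in (13) absorbs $|t_\beta(s)|$. Each edge thus contributes at most once, and

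$$|f_1(s)|\le\exp\big(Cn^2+\varepsilon SR/100+(1+\varepsilon)S\,(\mathrm{Re}\,s)_-\big)\qquad(|s|\le R). \tag{14}$$

Now let $J$ contribute to $f_2$, so that it uses an edge outside $\mathcal E$. In the permutation expansion of the determinant, there are two possibilities.

- The edge is traversed in both directions. Then (13) contains a factor at most $e^{-aS/(4n^2)}=e^{-25RS}$.
- The edge lies on a cycle of $H$ whose slow edges are all used by $J$. Their total length is at least $(1+4\varepsilon)S-n/R\ge(1+3\varepsilon)S$.

For $0\le\mathrm{Re}\,s\le R$, we have $|t_\beta(s)|\le t_\beta(\mathrm{Re}\,s)\le e^{-(1-R/a)T_\beta\mathrm{Re}\,s}$. Combining the two cases gives

$$|f_2(s)|\le\exp\big(Cn^2-(1+2\varepsilon)S\,\mathrm{Re}\,s\big)\qquad(|s|\le R,\ \mathrm{Re}\,s\ge0). \tag{15}$$

*Step 3 (decay outweighs growth).* Since $f'=qf$, we may define

$$V(s)=sf_1'(s)-sq(s)f_1(s)=-sf_2'(s)+sq(s)f_2(s).$$

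By Lemma 2 and $a_1\ge a$, the function $sq(s)$ is analytic and at most $e^{Cn^2}$ on $|s|\le R$. It equals 1 at the origin, so $V(0)=-f_1(0)$.

On $|s|=R/2$, use the first form of $V$ and (14) where $\mathrm{Re}\,s\le1/S$. Use the second form and (15) elsewhere. Cauchy's estimate on discs of radius $1/S$ gives

$$\log|V|\le Cn^2+\log S+\varepsilon SR/100+(1+\varepsilon)S(\mathrm{Re}\,s)_--(1+2\varepsilon)S(\mathrm{Re}\,s)_+ .$$

The functions $(\mathrm{Re}\,s)_\pm$ have the same mean on this circle, and it exceeds $R/7$. Since $\log|V|$ is subharmonic,

$$|f_1(0)|\le S\exp(Cn^2-\varepsilon SR/10). \tag{16}$$

*Step 4 (from the determinant to the rate).* The matrix $Y(0)$ is the Laplacian of a weighted directed multigraph on $B$. Let $v=v_\alpha$, and let $\mathcal W$ be the total weight of spanning trees directed toward $v$. The residue of $[Y(s)^{-1}]_{vv}$ at 0 is $\pi_v$, so the matrix-tree theorem gives $\pi_v=\mathcal W/(\det Y)'(0)$.

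Redirect every crossing of an edge outside $\mathcal E$ to a new absorbing vertex. By the same theorem, $f_1(0)\det Y(R)$ is the total weight of spanning trees directed toward that vertex. Adding the arc $\alpha$ to a tree directed toward $v$, and then redirecting, produces such a tree injectively. Hence $\omega_\alpha\mathcal W\le f_1(0)\det Y(R)$, that is, $\varphi_\alpha\le f_1(0)/f'(0)$.

By Lemma 3,

$$f'(0)=\frac1R\exp\Big(-\int_0^R\big(q(s)-1/s\big)\,ds\Big)\ge c .$$

Thus (16) gives $\varphi_\alpha\le S\exp(Cn^2-cS/n^5)$. Since $S\ge C_1n^7/4$ and $T_\alpha\le2^{b+2}S$, this is at most $T_\alpha^{-4}$ when $C_1$ is large. ∎

### B. Main Results

Our first theorem replaces the number of states in (1) by a function of the cycle rank.

**Theorem 1:** *Consider a finite ergodic Markov chain, started in steady state, whose graph has cycle rank $b$. For every $N\ge1$ and every state $i$,*

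$$COV_{ii}\le\pi_i\,\frac{C(b+1)^8\,2^b}{N\delta},\qquad\text{and hence}\qquad tr(COV)\le\frac{C(b+1)^8\,2^b}{N\delta}.$$

*Moreover, some state is hit from steady state in at most $C(b+1)^82^b/\delta$ steps on average.*

*Proof:* Choose $w\in B$ to minimize $z(w,w)$, and call the minimum $z_*$. By Lemma 1 and (3), it suffices to show that $\max_jZ_{jj}$ and $z_*$ are at most $CnT_*$. Put $z_\alpha=z(u_\alpha,v_\alpha)$ and

$$X=\sum_{v\in B}Z_{vv}+\sum_\alpha\varphi_\alpha T_\alpha(z_\alpha)_+ .$$

For $j\in U$, block inversion gives

$$[(sI+L)^{-1}]_{jj}=[(sI+L_U)^{-1}]_{jj}+\sum_\alpha g_{\alpha j}(s)\,[Y(s)^{-1}]_{u_\alpha v_\alpha}.$$

Each $g_{\alpha j}$ is a product of two rates and two entries of $(sI+L_U)^{-1}$. It is nonnegative and nonincreasing for $s\ge0$, and $\sum_jg_{\alpha j}(0)=\omega_\alpha T_\alpha$. Comparing constant terms at $s=0$ gives

$$Z_{jj}\le1/a+X. \tag{17}$$

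This also holds for $j\in B$, since all terms of $X$ are nonnegative.

Next expand $q=tr(Y^{-1}Y')$ at 0. The residue gives $\pi(B)+\sum_\alpha\varphi_\alpha T_\alpha=1$. The constant term, together with Lemma 3, gives

$$\sum_{v\in B}Z_{vv}+\sum_\alpha\varphi_\alpha T_\alpha z_\alpha-\sum_\alpha\varphi_\alpha t_\alpha''(0)\le Cn^3 .$$

By (6), $t_\alpha''(0)\le T_\alpha(T_\alpha+2/a)$. Lemma 4 and $\sum_\alpha\varphi_\alpha T_\alpha\le1$ then bound the last sum by $CT_*$. Hence

$$X\le CT_*+\sum_\alpha\varphi_\alpha T_\alpha(z_\alpha)_- . \tag{18}$$

Returns have $z_\alpha\ge0$. For a crossing $\alpha$ from $v$ to $u$, we claim that

$$\varphi_\alpha z_\alpha\ge\varphi_\alpha z(v,v)-1\qquad\text{and}\qquad\varphi_\alpha z_\alpha\ge-\sqrt{2\varphi_\alpha z_*}. \tag{19}$$

The time intervals from the end of each $\alpha$-crossing to the next visit to $v$ are disjoint. So $\varphi_\alpha E_u\tau_v\le1$, and (3) gives the first inequality.

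For the second, let $k$ be the expected number of $\alpha$-crossings before $\tau_w$, starting from $u$. By (3) and (4),

$$\varphi_\alpha z_\alpha=k+\varphi_\alpha z_*-\varphi_\alpha(E_u\tau_w+E_v^*\tau_w).$$

Let $\nu$ be the intensity, per unit time in steady state, of excursions away from $w$. Let $\Lambda$ be the duration of such an excursion and $\mathcal N$ its number of $\alpha$-crossings. Then $\nu[\Lambda^2]=2E_\pi\tau_w=2z_*$. The Markov property at the crossings gives

$$\nu[\mathcal N^2]=\varphi_\alpha(1+2k),\qquad \nu[\mathcal N\Lambda]=\varphi_\alpha(E^*_v\tau_w+T_\alpha+E_u\tau_w).$$

By the Cauchy–Schwarz inequality,

$$\varphi_\alpha z_\alpha\ge k+\varphi_\alpha z_*-\sqrt{2\varphi_\alpha z_*(1+2k)}\ge\big(\sqrt k-\sqrt{\varphi_\alpha z_*}\big)^2-\sqrt{2\varphi_\alpha z_*},$$

which proves (19).

In (18), apply the first part of (19) when $T_\alpha\le T_*$. Otherwise apply the second part and Lemma 4. There are at most $2n$ crossings, so

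$$X\le CnT_*+\sqrt{z_*}.$$

By Lemma 4, the types with $T_\alpha>T_*$ contribute at most $1/2$ to $\sum_\alpha\varphi_\alpha T_\alpha$. Using the first part of (19) again,

$$\frac{z_*}2\le\sum_{v\in B}\pi_vz(v,v)+\sum_{T_\alpha\le T_*}\varphi_\alpha T_\alpha\,z(v_\alpha,v_\alpha)\le X+2nT_* .$$

The last two displays give $X,z_*\le CnT_*$, and (17) finishes the proof. ∎

We now show that the factor $2^b$ is necessary. It cannot be avoided by changing the estimator, even when the graph is known.

**Theorem 2:** *For each $b\ge4$, there is a graph with cycle rank $b$ and $2^{b-1}+2b-4$ vertices that has the following property. For every $\delta_0\in(0,1/2]$, every $N\ge1$, and every estimator $\hat{\mathbf p}$ based on $\mathbf s[1],\dots,\mathbf s[N]$, some stationary ergodic chain with this graph has $\delta_0\le|1-\lambda_2|\le3\delta_0$ and*

$$E\|\hat{\mathbf p}-\pi\|^2\ge c\,\min\Big\{1,\frac{2^b}{N\delta_0}\Big\}.$$

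*Proof:* Let $K=b-2$, $Q=2^K$, and $g=1-\theta/Q$, with a parameter $\theta\in[1/4,1/2]$. The chain $D_\theta$ has distinguished states $h,v_0,\dots,v_K$. They are joined by paths whose interior states are new and move forward with probability 1.

- State $h$ stays put with probability $g$, and otherwise moves to $v_K$.
- With probability $g^Q$, state $v_K$ takes a path of $Q+K$ edges to $h$. Otherwise it moves to $v_0$.
- For $j<K$, with probability $g^{2^j}/(1+g^{2^j})$, state $v_j$ takes a path of $2^j+1$ edges to $v_{j+1}$. Otherwise it moves directly to $v_{j+1}$.

The chain is ergodic. Its graph has $2Q+2K$ vertices and $2Q+3K+1$ edges, so its cycle rank is $b$.

Every directed cycle other than the self-transition at $h$ passes through $v_K$. By binary expansion, those avoiding $h$ have lengths $K+1+k$, one for each $0\le k<Q$. Their weights are $(1-g)g^k$, because $\prod_{j<K}(1+g^{2^j})=(1-g^Q)/(1-g)$. The remaining cycle has length $Q+K+1$ and weight $(1-g)g^Q$. Therefore

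$$\begin{aligned}\det(I-\zeta D_\theta)&=(1-g\zeta)\Big(1-(1-g)\zeta^{K+1}\sum_{k<Q}(g\zeta)^k\Big)-(1-g)\zeta^{K+1}(g\zeta)^Q\\&=(1-\zeta)\big(1+(1-g)(\zeta+\cdots+\zeta^K)\big).\end{aligned}$$

The second factor has no zero in $|\zeta|\le2$, since $1-g\le2^{-K-1}$. So every non-unity eigenvalue has modulus less than $1/2$. Dividing the principal cofactors of $I-D_\theta$ by the value of the second factor at $\zeta=1$ gives

$$\pi_h=\frac{g^Q}{1+K(1-g)},\qquad \pi_{v_K}=\frac{1-g}{1+K(1-g)}\le\frac1Q .$$

In particular, $|d\pi_h/d\theta|\ge2/5$. Each other $\pi_i$ equals $\pi_{v_K}$ times the probability of visiting $i$ between successive visits to $v_K$.

Compare two parameter values that differ by $\Delta$. The logarithms of all $\pi_i$ and all positive transition probabilities have bounded derivatives in $\theta$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, we find that it is at most

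- $C\Delta^2$ for the steady-state vectors and for row $v_K$;
- $C\Delta^2/Q$ for row $h$;
- $C\Delta^24^j/Q^2$ for row $v_j$ with $j<K$.

The other rows do not depend on $\theta$. Since each $\pi_{v_j}\le1/Q$, the $\pi$-weighted sum of the row divergences is at most $C\Delta^2/Q$.

Now use the chains $(1-2\delta_0)I+2\delta_0D_\theta$. They have the same graph and steady state as $D_\theta$, and satisfy $\delta_0\le|1-\lambda_2|\le3\delta_0$. By convexity, their row divergences are at most $2\delta_0$ times those above. The two laws of the observations thus have divergence at most $C\Delta^2(1+N\delta_0/Q)$.

Take $\Delta=c(1+N\delta_0/Q)^{-1/2}$ with $c$ small. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Le Cam's two-point bound [19] shows that any estimate of $\pi_h$ has mean squared error at least $(2\Delta/5)^2/16$ under one of them. ∎

**Corollary 1:** *The bounds (2) hold for all $m\ge2$ and $b\ge0$.*

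*Proof:* The upper bounds follow from Theorem 1, and from Lemma 1 with $Z_{ii}\le tr\,Z\le m-1$. For the lower bound, apply Theorem 2 to $\mathbf p$, with $N$ large and the largest rank $b'\le b$ such that $2^{b'}\le m$. If $b'<4$, independent uniform sampling on two states suffices. ∎

*Remark:* The chains of Theorem 2 have only $m+\log_2m+O(1)$ edges, yet they attain (1) up to a constant for large $N$. By Theorem 1, any family that does so must have cycle rank at least $\log_2m-O(\log\log m)$.

## IV. APPLICATION: AVERAGE REWARD ESTIMATION

Suppose that state $i$ carries a reward $r_i$, and that $\mathbf r^T\pi$ is estimated by $\mathbf r^T\mathbf p$. The error variance is $C_r=\mathbf r^TCOV\,\mathbf r$. Its maximum over unit reward vectors was found in [1] for symmetric $D$.

For general chains, the inequality $C_r\le\|\mathbf r\|^2tr(COV)$ would reintroduce the number of states when the reward is spread over many of them. The hitting-time statement in Theorem 1 avoids this loss.

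**Theorem 3:** *Under the assumptions of Theorem 1, every reward vector with entries in $[0,1]$ satisfies*

$$C_r\le\frac{C(b+1)^8\,2^b}{N\delta}.$$

*In the setting of Theorem 2, there is a reward vector with entries in $\{0,1\}$ for which every estimator of $\mathbf r^T\pi$ has worst-case mean squared error at least $c\min\{1,2^b/(N\delta_0)\}$.*

*Proof:* Let $w$ be the state given by Theorem 1, and let $t$ be its mean hitting time from $\pi$ in discrete time. The length $\Lambda$ of a tour from $w$ back to $w$ satisfies $\pi_wE\Lambda^2=2t+1$. Subtract $\mathbf r^T\pi$ from the rewards, so that each has absolute value at most 1. We split the total centered reward over times $1,\dots,N$ into three terms.

The first is the reward collected before the first visit to $w$, stopped at time $N$. Its second moment is at most $Nt$.

The second is the reward of all complete tours that start by time $N$. Tour rewards are independent and centered, and whether a tour starts by time $N$ is decided before it begins. The expected number of these tours is $N\pi_w$, so the second moment is at most $N\pi_wE\Lambda^2$.

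The third term removes the part of the last tour that falls after time $N$. Its square is at most the sum of the squared lengths of those tours, whose mean is $N\pi_wE\Lambda^2$.

Hence $C_r\le9(2t+1)/N$, and the upper bound follows since $\delta\le2$. For the lower bound, take $\mathbf r$ to be the indicator of $h$ in the proof of Theorem 2. ∎
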